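# A Short Proof of Pose Recovery by Diffusion on Mixing Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pose synchronization by diffusion, due to Sun and Huang, scores a candidate pose by summing kernels centered at the poses composed along all walks from a root. Their main guarantee is stated informally. It says that, under normal noise and uniform outliers, the best-scoring pose is within $O(\lambda^{-1/6}(\ln\alpha\lambda)^{2/3})$ of the truth and has an almost convex basin. Here $\lambda$ is the spectral norm of the graph and $\alpha$ is the diffusion parameter. We show that this statement is false if read literally, and we give a short three-step proof of a corrected version. We assume isotropic noise, a graph that mixes in a bounded number of steps, and that $\lambda$ and $\alpha\lambda$ exceed a large multiple of $\ln N$, where $N$ bounds $\lambda$, $\alpha$, the bandwidths and their reciprocals. Then, with probability at least $1-N^{-2}$, the error is $O(\sqrt{\ln N/\lambda})$ and the scores are strictly concave, in explicit coordinates, on a neighborhood of constant size. Any fixed fraction of outliers below one is allowed.

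## 1. Introduction

Pose synchronization turns noisy relative poses into absolute ones. Sun and Huang [1] treat inputs in which a pair of objects may carry several relative poses, most of them wrong. They diffuse poses from a root object and take the peaks of the resulting distributions as candidates. The justification is their Proposition 2. It assumes independent measurements that are normal with probability $w_1$ and uniform otherwise, and a bound $(1-w_1^{\alpha\lambda})P_2\le 1$ on the uniform density $P_2$. It asserts that the global maxima almost surely lie within

$$\Delta=O\big(\lambda^{-1/6}(\ln\alpha\lambda)^{2/3}\big)\tag{1}$$

of the ground truth, and that this neighborhood is almost convex for bandwidths of order $\Delta$.

A walk-by-walk analysis meets two obstacles. Walks share edges, so their poses are dependent. Also, a typical walk has length about $\alpha\lambda$ and passes through many outliers.

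In this paper we never separate clean walks from corrupted ones. The first step writes the sum over walks as a power of a Hermitian matrix, whose leading eigenvectors are controlled by one perturbation bound. The second step shows that the rotation score is essentially a quadratic function of a quaternion. The third step shows that the translation score is essentially the Fourier transform of a nonnegative radial function. In both cases the peak and the concavity can be read off the formula. Probability enters only through tail bounds for sums over independent edges.

The literal statement cannot be proved, because it fails for a clique with a pendant vertex, and for a complete graph with $\alpha\lambda$ bounded (Section 4). We therefore assume that the graph mixes in a bounded number of steps and that $\lambda$ and $\alpha\lambda$ are at least logarithmically large. Under these assumptions, with isotropic noise and polynomially bounded bandwidths and inverse bandwidths, we obtain both conclusions for rotations and translations. The rate is better than (1), and no bound on $P_2$ is needed.

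## 2. Related Works

The relevant work falls into three groups. The first aggregates poses along walks. The scores and the claim studied here come from [1], whose proofs are in a supplement. The supplement's convergence proof begins by assuming that the input rotations generate a finite group, an assumption we do not need. We could consult only that opening, so our comparison is with the statement in the main text of [1]. Products along paths and cycles also underlie the different estimators of [2, 3].

The second group is spectral. Encoding walks by powers of a block matrix is the idea behind eigenvector synchronization and vector diffusion maps [4, 5]. Using many irreducible representations at once appears in [6, 7, 8]. Entrywise eigenvector bounds are often proved by leave-one-out arguments [9, 10]. Our mixing assumption lets us use instead a Davis–Kahan estimate followed by the standard $\ell^2\to\ell^\infty$ smoothing of a mixing chain. The fact that we need about polar factors is due to Li [11].

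The third group studies random walks by Euclidean isometries. We take the representations $\pi_r$ below, and the separate treatment of low and high frequencies, from Varjú [12] and Lindenstrauss and Varjú [13]. Following a leading eigenvalue as the frequency varies is the classical method of Nagaev and Guivarc'h. Our contribution is to combine these tools to locate the peaks of the scores of [1].

## 3. Approach

Section 3.1 states the theorem, and Sections 3.2 to 3.4 prove it. The auxiliary propositions are proved in the appendix.

### 3.1. Problem Statement and Approach Overview

**Problem statement.** The graph $G$ has vertices $1,\dots,n$, with parallel edges allowed and no loops. Let $A_{ju}$ count the edges joining $u$ and $j$, and put $\lambda=\|A\|$. An oriented edge $e$ carries a rigid motion $T_e=(R_e,t_e)$, and its reverse carries $T_e^{-1}$. A walk $p=(e_1,\dots,e_l)$ has pose $T_p=(R_p,t_p)=T_{e_l}\circ\cdots\circ T_{e_1}$. As in recursion (9) of [1], walks may repeat vertices and edges. Let $\mathcal P_i^l$ be the set of walks of length $l$ from $1$ to $i$.

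**Definition 1** (scores [1]). For $\alpha,\sigma_R,\sigma_t>0$,

$$Q_i^R(R)=\sum_{l\ge1}\frac{\alpha^l}{l!}\sum_{p\in\mathcal P_i^l}e^{-\|R-R_p\|_F^2/(2l\sigma_R^2)},\qquad Q_i^t(t)=\sum_{l\ge1}\frac{\alpha^l}{l!}\sum_{p\in\mathcal P_i^l}e^{-|t-t_p|^2/(2l\sigma_t^2)}.$$

Both series converge uniformly, since $|\mathcal P_i^l|\le\lambda^l$.

Next we specify the noise. Let $\rho_m$ be the irreducible unitary representation of $SO(3)$ of dimension $2m+1$, with character $\chi_m$ and $\rho_1(R)=R$. A *normal rotation* has the heat-kernel law, characterized by $\mathbb E\rho_m(R)=e^{-m(m+1)s_R^2/2}I$.

**Definition 2** (noise). Let $T_j^*=(R_j^*,t_j^*)$ be the true poses, with $T_1^*=I$. For $e:u\to j$, let $T_e=T_j^*Z_e(T_u^*)^{-1}$, where the errors $Z_e=(R,t)$ of distinct undirected edges are independent.

- With probability $w_1$, $R$ is normal and $t\sim\mathcal N(0,s_t^2I)$.
- With probability $1-w_1$, $R$ is uniform on $SO(3)$ and $t$ is uniform in the ball $|t|\le b$.

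In each case $R$ and $t$ are independent. This law is invariant under inversion, so the orientation of an edge does not matter.

**Definition 3** (mixing). $G$ is *$(k,K)$-mixing* if the entries of $A^k$ are positive and within a factor $K$ of one another.

To state concavity on $SO(3)$ we use the vector part $x$ of a unit quaternion:

$$q(x)=I+2\sqrt{1-|x|^2}\,[x]_\times+2[x]_\times^2,\qquad |x|\le1,$$

where $[x]_\times y=x\times y$. This map is onto $SO(3)$, and $\|q(x)-I\|_F=\sqrt8\,|x|$.

**Theorem 1.** *Fix $w_1\in(0,1]$, $s_R,s_t,b>0$, and $k,K$. There are constants $C_0,C_1$, depending only on these, such that the following holds. Let $G$ be $(k,K)$-mixing, put*

$$N=\max\{2,\lambda,\alpha,\sigma_R^{\pm1},\sigma_t^{\pm1}\},\qquad \delta=\sqrt{\ln N/\lambda},$$

*and assume $\min\{\lambda,\alpha\lambda\}\ge C_0\ln N$. Then, with probability at least $1-N^{-2}$, for every $i$:*

1. *$Q_i^R$ and $Q_i^t$ have unique global maximizers, and these lie within $C_1\delta$ of $R_i^*$ and $t_i^*$.*
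2. *$Q_i^t$ is strictly concave on $|t-t_i^*|\le1$. For some rotation $P_i$ within $C_1\delta$ of $R_i^*$, the function $x\mapsto Q_i^R(P_iq(x))$ is strictly concave on $|x|\le\frac12$.*

If the bandwidths and their reciprocals are at most polynomial in $\lambda$, then $\ln N=O(\ln\lambda+\ln\alpha\lambda)$, and $C_1\delta$ satisfies (1). For fixed $\alpha$ the error is $O(\sqrt{\ln\lambda/\lambda})$. Part 2 is our precise form of "almost convex". By Borel–Cantelli, the conclusions almost surely hold for all but finitely many members of any sequence of such instances with $\sum\lambda^{-2}<\infty$.

**Approach overview.** Along a walk the true poses telescope, so $T_p=T_i^*Z_p$. The kernels are invariant under $T_i^*$, so we may assume that all true poses are the identity. We fix $i$ and drop it from $Q_i$. Put

$$L=\alpha\lambda\le N^2,\qquad a_l=e^{-L}L^l/l!,\qquad M=\lceil N^7\rceil .$$

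Constants $c,C>0$ depend only on the fixed parameters. We choose $C_0$ last, so we may assume that $N$ and $L$ are large and $\delta$ is small. We write $\varepsilon$ for any quantity bounded by $N^Ce^{-c\min(L,N)}$. For large $C_0$, each such quantity below is at most $N^{-2}\le\delta^2/N$. We will use

$$\sum_{l\ge0}a_lx^l=e^{-(1-x)L},\qquad\sum_{l>N^3}a_l\le e^{-L}.\tag{2}$$

### 3.2. Step I: Walks as Matrix Powers

Let $\bar A=A/\lambda$, and let $v$ be its positive unit Perron vector. Mixing is used only through the following facts.

**Proposition 1.** *We have $n\le\lambda^k$ and $c\le\sqrt n\,v_j\le C$, and all degrees are at most $C\lambda$. Moreover $(\bar A^k)_{ju}\le Cv_jv_u$, and $\bar A$ has norm at most $1-\gamma$ on $v^\perp$ for a constant $\gamma>0$.*

Let $\tau$ map rigid motions to contractions of a finite-dimensional Hilbert space $\mathcal H$, with $\tau(T^{-1})=\tau(T)^*$. Define a Hermitian block matrix $B=B[\tau]$ by

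$$B_{ju}=\frac1\lambda\sum_{e:u\to j}\tau(T_e),\qquad\text{so that}\qquad (B^l)_{i1}=\lambda^{-l}\sum_{p\in\mathcal P_i^l}\tau(T_{e_l})\cdots\tau(T_{e_1}).\tag{3}$$

Then $\|B_{ju}\|\le\bar A_{ju}$, $\|B\|\le1$, and $\mathbb EB=\bar A\otimes\mathbb E\tau(T_e)$.

For rotations we use $B^{(m)}=B[\rho_m]$. For $m\ge1$ its mean is $\mu_m\bar A\otimes I$, where $\mu_m=w_1e^{-m(m+1)s_R^2/2}$. Note that $1>\mu_1>\mu_2>\cdots>0$.

For translations we use the unitary representations

$$(\pi_r(R,t)f)(\omega)=e^{-\mathrm ir\omega\cdot t}f(R^T\omega),\qquad r\ge0,$$

on $L^2(\mathbb S^2)$ with normalized measure. Let $\Pi$ project onto the spherical harmonics of degree at most $M$, and put $B_r=B[\Pi\pi_r\Pi]$ on that space. Then $B_0=\bigoplus_{m\le M}B^{(m)}$. By isotropy, $\varphi(|\xi|)=\mathbb Ee^{-\mathrm i\xi\cdot t_e}$ is real and radial. The operator $\mathbb E\pi_r(T_e)$ acts as

$$\varphi(r)\ \text{ on constants},\qquad \mu_me^{-s_t^2r^2/2}\ \text{ on harmonics of degree }m\ge1.\tag{4}$$

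The next proposition is the only probabilistic input.

**Proposition 2.** *With probability at least $1-N^{-2}$, the following hold for all edges and all $j$:*

- *(a) $|t_e|\le N$;*
- *(b) $\|B_r-\mathbb EB_r\|\le C\delta$ for $0\le r\le N^2$;*
- *(c) $\big\|\sum_{e:u\to j}v_u(R_e-\mu_1I)\big\|\le C\delta\lambda v_j$;*
- *(d) $\big|\sum_{e:u\to j}v_u\big(e^{-\mathrm i\xi\cdot t_e}-\varphi(|\xi|)\big)\big|\le C|\xi|\delta\lambda v_j$ for $|\xi|\le1$.*

*The sums run over all edges entering $j$.*

We work on this event from now on. To control single blocks of an eigenvector, we use the norm $\|f\|_v=\max_j\|f_j\|/v_j$, which dominates $\|f\|$.

**Proposition 3.** *Let $B$ be as in (3), and let $V=v\otimes\mathcal H_0$ for a $d$-dimensional subspace $\mathcal H_0\subset\mathcal H$. Let $0<g\le\theta\le1$ and $\eta\le g/8$. Suppose that*

$$\|(B-\theta)x\|_v\le\eta\|x\|\quad(x\in V),\qquad|\langle y,By\rangle|\le(\theta-g)\|y\|^2\quad(y\perp V).$$

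*Then $d$ eigenvalues of $B$ lie within $2\eta$ of $\theta$, and the others have modulus at most $\theta-g/2$. Every unit eigenvector for one of the $d$ leading eigenvalues has the form $x+y$ with $x\in V$, $y\perp V$ and $\|y\|_v\le C\eta$. Here $C$ depends only on $g,k,K$.*

### 3.3. Step II: Rotations

**Expanding the kernel.** With $\kappa=1/(l\sigma_R^2)\le N^2$, the kernel in Definition 1 is $\Gamma_l(R^TR_p)$, where

$$\Gamma_l=e^{\kappa(\chi_1-3)}=\sum_{s\ge0}e^{-3\kappa}\frac{(3\kappa)^s}{s!}\Big(\frac{\chi_1}3\Big)^s .$$

We have $\chi_1\chi_m=\chi_{m-1}+\chi_m+\chi_{m+1}$ for $m\ge1$. Hence $(\chi_1/3)^s$ is a convex combination of the functions $\chi_m/(2m+1)$ with $m\le s$. It follows that $\Gamma_l=\sum_m\beta_{lm}\chi_m/(2m+1)$ for a probability vector $(\beta_{lm})_m$, and

$$\sum_{m>M}m^2\beta_{lm}\le\sum_{s>M}s^2\frac{(3N^2)^s}{s!}\le e^{-M}.$$

We also need $\beta_{l1}\ge N^{-C}$ for $l\le N^3$. By orthogonality of characters, $\beta_{l1}=3\int\chi_1(\Gamma_l-e^{-3\kappa})$, and the integrand is nonnegative. On the set $\{\chi_1\ge3-N^{-2}\}$, which has Haar measure at least $cN^{-3}$, the integrand is at least $e^{-1}(1-e^{-\kappa})\ge cN^{-5}$. This gives the bound.

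**Keeping three eigenvectors.** By (3),

$$e^{-L}Q^R(R)=\sum_{m\ge0}\sum_{l\ge1}\frac{a_l\beta_{lm}}{2m+1}\operatorname{tr}\Big(\rho_m(R)^*\big((B^{(m)})^l\big)_{i1}\Big).$$

The term $m=0$ is constant. For $2\le m\le M$, Proposition 2(b) gives $\|B^{(m)}\|\le\mu_2+C\delta$.

For $m=1$, apply Proposition 3 with $\mathcal H_0=\mathcal H=\mathbb R^3$, $\theta=\mu_1$, $g=\gamma\mu_1/2$ and $\eta=C\delta$. Its first hypothesis is Proposition 2(c). Its second follows from Propositions 1 and 2(b). Let $\psi^1,\psi^2,\psi^3$ be orthonormal leading eigenvectors, with eigenvalues $\theta_s=\mu_1+O(\delta)$. Summing all other contributions by (2) gives

$$e^{-L}Q^R(R)=\text{const}+\operatorname{tr}(R^TW)+\mathcal E(R),\qquad|\mathcal E|\le N^Ce^{-(1-\mu_1+c)L},\tag{5}$$

where

$$W=\sum_{s=1}^3f_s\,\psi_i^s(\psi_1^s)^T,\qquad f_s=\frac13\sum_{l\ge1}a_l\beta_{l1}\theta_s^l\ \ge\ N^{-C}e^{-(1-\mu_1+C\delta)L}.\tag{6}$$

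The lower bound uses (2) and the bound on $\beta_{l1}$. The bound on $\mathcal E$ also holds for its first two derivatives in any chart $R=Pq(x)$, $|x|\le\frac12$, because differentiating $\rho_m$ twice costs at most a factor $Cm^2$.

**Reading off the peak.** Write $\psi^s=v\otimes h_s+y^s$ as in Proposition 3, and put $U=[h_1\ h_2\ h_3]$. Orthonormality gives $U^TU=I+O(\delta^2)$. Therefore $[\psi_j^1\ \psi_j^2\ \psi_j^3]=v_jX_jU$ with $X_j=I+O(\delta)$, and

$$W=X_iSX_1^T,\qquad S=v_1v_i\,U\operatorname{diag}(f_s)\,U^T\succ0 .$$

The matrix $S$ may be badly conditioned. The following fact shows that this does not matter.

**Proposition 4** (Li [11]). *Let $S$ be a positive definite $3\times3$ matrix, and let $\|X-I\|,\|Y-I\|\le\eta\le\frac12$. Let $XSY^T=PH$ be the polar decomposition. Then $P\in SO(3)$, $\|P-I\|\le C\eta$ for an absolute constant $C$, and $\lambda_{\min}(H)\ge\lambda_{\min}(S)/4$.*

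So $W=PH$ with $\|P-I\|\le C\delta$. Put $h=\lambda_{\min}(H)$. By (5), (6) and $v_1v_i\ge N^{-C}$, the error $\mathcal E$ and its first two derivatives are at most $\varepsilon h$. Since $H$ is symmetric and $[x]_\times^2=xx^T-|x|^2I$,

$$\operatorname{tr}\big((Pq(x))^TW\big)=\operatorname{tr}H-2x^T\big((\operatorname{tr}H)I-H\big)x,\qquad(\operatorname{tr}H)I-H\succeq2hI .$$

Consequently

$$e^{-L}\big(Q^R(Pq(x))-Q^R(P)\big)\le-4h|x|^2+2\varepsilon h<0\qquad\text{for }\delta\le|x|\le1 .$$

On $|x|\le\frac12$, the Hessian of $e^{-L}Q^R(Pq(x))$ is at most $(-8+\varepsilon)hI\prec0$. The first inequality places every maximizer within $C\delta$ of $I$, and the second gives concavity and uniqueness. This proves Theorem 1 for rotations.

### 3.4. Step III: Translations

**Expanding the kernel.** Let $\nu_l(r)=\sqrt{2/\pi}\,(l\sigma_t^2)^{3/2}r^2e^{-l\sigma_t^2r^2/2}$. This is the density of $|\xi|$ for $\xi\sim\mathcal N(0,I/(l\sigma_t^2))$. The Gaussian Fourier formula gives

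$$e^{-L}Q^t(t)=\sum_{l\ge1}a_l\int_0^\infty\!\nu_l(r)\int_{\mathbb S^2}e^{\mathrm ir\omega\cdot t}F_{l,r}(\omega)\,d\omega\,dr,\qquad F_{l,r}=\lambda^{-l}\sum_{p\in\mathcal P_i^l}\pi_r(T_p)1 .$$

Here $\|F_{l,r}\|\le1$. Two derivatives in $t$ cost a factor $r^2$, and $\int r^2\nu_l\le3N^2$. By (2) and the Gaussian tail, discarding $l>N^3$ and $r>N^2$ changes the function and its first two derivatives by at most $\varepsilon$, uniformly in $t$.

In the remaining range we may replace $F_{l,r}$ by $(B_r^l)_{i1}1$ at the same cost. Indeed, every initial segment $p'$ of a walk has $r|t_{p'}|\le N^6$, by Proposition 2(a). By Taylor's theorem, $\pi_r(T_{p'})1=e^{-\mathrm ir\omega\cdot t_{p'}}$ is within $N^{6M}/M!\le e^{-M}$ of a polynomial in $\omega$ of degree at most $M$. Inserting $\Pi$ after each of the $l$ steps therefore changes $\pi_r(T_p)1$ by at most $le^{-M}$.

**Keeping one eigenvector.** Put $g=\frac13\min\{\gamma,1-\mu_1\}$. Choose a constant $r_0\in(0,1]$ with $\varphi\ge1-g$ on $[0,r_0]$. Since $t_e$ has a density, $\sup_{r\ge r_0}|\varphi(r)|<1$. By (4) and Proposition 2(b), $\|B_r\|\le1-c$ for $r_0\le r\le N^2$. By (2), these frequencies contribute at most $\varepsilon$.

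For $r\le r_0$, apply Proposition 3 with $\mathcal H_0$ the constants, $\theta=\varphi(r)$ and $\eta=Cr\delta$. Its first hypothesis is Proposition 2(d). For the second, (4) shows that $\mathbb EB_r$ has norm at most $1-3g$ on $V^\perp$, and Proposition 2(b) adds at most $C\delta\le g$.

The leading eigenvalue $\theta_r=\varphi(r)+O(r\delta)$ is simple and positive, and $\theta_r\ge1-Cr$. After a choice of phase, its unit eigenvector has blocks $v_j(1+O(r\delta))$ in $L^2(\mathbb S^2)$. Thus

$$(B_r^l)_{i1}1=v_1v_i\,\theta_r^l\,(1+z_r)+O\big((1-g/2)^l\big),\qquad\|z_r\|\le Cr\delta,$$

where $z_r$ does not depend on $l$. Using (2) again, $e^{-L}Q^t$ agrees up to $\varepsilon$, together with its first two derivatives, with

$$\Phi(t)=\operatorname{Re}\int_0^{r_0}\!w(r)\int_{\mathbb S^2}e^{\mathrm ir\omega\cdot t}\big(1+z_r(\omega)\big)\,d\omega\,dr,\qquad w(r)=v_1v_i\!\!\sum_{1\le l\le N^3}\!\!a_l\theta_r^l\nu_l(r)\ge0 .$$

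Let $J=\int_0^{r_0}r^2w(r)\,dr$. For $r\le N^{-3}$ and $l\le N^3$ we have $\theta_r^l\ge c$ and $\nu_l(r)\ge cN^{-3}r^2$. Hence $J\ge N^{-C}$, and the approximation error is at most $\varepsilon J$.

**Reading off the peak.** Let $D_r$ be the $L^2(\mathbb S^2)$ norm of $1-e^{\mathrm ir\omega\cdot t}$. For $r\le1$,

$$D_r^2=2\int_{\mathbb S^2}\big(1-\cos(r\omega\cdot t)\big)\,d\omega=2-2\frac{\sin(r|t|)}{r|t|}\ \ge\ c\,r^2\min\{1,|t|\}^2 .$$

By Cauchy–Schwarz,

$$\Phi(0)-\Phi(t)\ge\int_0^{r_0}w(r)\Big(\tfrac12D_r^2-Cr\delta D_r\Big)\,dr .$$

Choose $C_1$ large, and then $C_0$ so that $C_1\delta\le1$. If $|t|\ge C_1\delta$, then $D_r\ge4Cr\delta$, so the right side is at least $c\delta^2J>2\varepsilon J$. Thus $Q^t(t)<Q^t(0)$, and the maximum is attained only in $|t|<C_1\delta$.

Finally, let $|t|\le1$ and let $y$ be a unit vector. Since $\cos(r\omega\cdot t)\ge\cos1$ and $\int(\omega\cdot y)^2d\omega=\frac13$,

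$$-\partial_y^2\Phi(t)=\operatorname{Re}\int_0^{r_0}r^2w(r)\int_{\mathbb S^2}(\omega\cdot y)^2e^{\mathrm ir\omega\cdot t}(1+z_r)\,d\omega\,dr\ \ge\ \Big(\frac{\cos1}{3}-C\delta\Big)J>\varepsilon J .$$

So $Q^t$ is strictly concave on the unit ball, and its maximizer is unique. This completes the proof of Theorem 1. $\square$

## 4. Evaluation of the Hypotheses

### 4.1. Graphs That Mix

Definition 3 covers the following families.

- **Complete graphs.** If $n\ge3$ and each pair carries between $1$ and $d$ relative poses, then $G$ is $(2,2d^2)$-mixing.
- **Expanders of polynomial degree.** Suppose $G$ is $\lambda$-regular and its other eigenvalues have modulus at most $\lambda'$. The entries of $A^k$ are within $\lambda'^k$ of $\lambda^k/n$. So $G$ is $(k,3)$-mixing if $(\lambda/\lambda')^k\ge2n$.
- **Geometric graphs of fixed radius.** Join $n$ uniform random points on the sphere whenever they are within a fixed distance. With probability tending to one, every cap of a fixed small radius contains at least $cn$ points. Chaining such caps gives between $c'n^{k-1}$ and $n^{k-1}$ walks of a fixed length $k$ between any two vertices.

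### 4.2. Counterexamples to the Literal Statement

Neither the assumption on $G$ nor the lower bound on $\alpha\lambda$ can simply be deleted. Take $b=1$ in Definition 2, so that the condition of [1] on $P_2$ holds.

**Proposition 5.** *Let $n\to\infty$ and $\Delta=\Delta_n\to0$.*

- *(a) Let $G$ be a clique on $1,\dots,n-1$ with vertex $n$ attached by one edge, so that $\lambda\ge n-2$. For any $\alpha,\sigma_R,\sigma_t$, the probability that all maximizers of $Q_n^R$ lie within $\Delta$ of the truth is $O(\Delta^3)$. The same holds for $Q_n^t$.*
- *(b) Let $G$ be the simple complete graph, let $\alpha\lambda$ be constant, and let $\sigma_R\to0$. The probability that $Q_2^R$ has a maximizer within $\Delta$ of the truth tends to zero.*

For fixed $\alpha$ in (a), and for $\alpha\lambda=2$ in (b), the radius (1) tends to zero. Both examples therefore contradict the literal statement.

## 5. Limitations

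Theorem 1 is a corrected version of Proposition 2 of [1], not a proof of its literal wording. We have not seen the formal version in the supplement. We therefore cannot confirm that our hypotheses include its hypotheses, or compare the two proofs line by line.

Our hypotheses are sufficient, but we do not claim that they are the weakest possible. In particular, graphs of bounded degree or growing diameter are not covered. The noise laws in Definition 2 are our reading of "normal" and "uniform". Finally, the theorem concerns the exact scores, not the mixture approximations computed by the algorithm of [1].

## 6. Conclusion

For isotropic noise on mixing graphs, with $\lambda$ and $\alpha\lambda$ at least a large multiple of $\ln N$, the diffusion scores with high probability peak within $O(\sqrt{\ln N/\lambda})$ of the true poses and are concave around their peaks. The proof rests on one eigenvector bound, used twice. Three eigenvectors determine the rotation score, and one eigenvector per frequency determines the translation score.

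## Appendix: Proofs of the Propositions

### A.1. Proof of Prop. 1

This is Doeblin's argument. The entries of $A^k$ lie in $[a,Ka]$ for some integer $a\ge1$, so $an\le\lambda^k\le Kan$. The equation $A^kv=\lambda^kv$ shows that the entries of $v$ are within a factor $K$ of one another. Then $Av=\lambda v$ bounds all degrees by $K\lambda$, and $cv_jv_u\le(\bar A^k)_{ju}\le Cv_jv_u$.

The symmetric matrix $\bar A^k-cvv^T$ has nonnegative entries and the positive eigenvector $v$, so its norm is $1-c$. On $v^\perp$ it equals $\bar A^k$, which gives the gap. $\square$

### A.2. Proof of Prop. 2

We use two forms of Hoeffding's inequality.

- *Matrix form* [14, Theorem 1.3]. Let $X_e$ be independent centered Hermitian $D\times D$ matrices with $X_e^2\preceq Y_e^2$ for fixed Hermitian $Y_e$. Then $\Pr(\|\sum X_e\|\ge x)\le2D\exp(-x^2/(8\|\sum Y_e^2\|))$.
- *Scalar form* [15, Section 2.6]. A sum of $d$ independent centered variables of sub-Gaussian norm at most $s$ exceeds $x$ in modulus with probability at most $2\exp(-cx^2/(ds^2))$.

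There are at most $N^C$ edges, so (a) fails with probability at most $N^Ce^{-cN^2}$.

For (b), fix $r$. An edge joining $u$ and $j$ contributes to $B_r-\mathbb EB_r$ a centered matrix whose square is at most $4/\lambda^2$ times the projection onto blocks $u$ and $j$. By the degree bound, $\|\sum Y_e^2\|\le C/\lambda$. Also $D=n(M+1)^2\le N^C$. So a deviation of $C'\delta$ has probability at most $N^{C-cC'^2}$.

For (c), consider one entry of the sum. For (d), consider the real or imaginary part of one coordinate of the $\xi$-gradient of the sum, at a fixed $\xi$. Each is a sum of at most $C\lambda$ independent centered terms of sub-Gaussian norm at most $Cv_j$. It exceeds $C'\delta\lambda v_j$ in modulus with probability at most $2N^{-cC'^2}$.

Take $C'$ large, and take a union bound over $j$ and over nets of mesh $N^{-3}$ for $r$ and $\xi$. Given (a), the matrix $B_r-\mathbb EB_r$ is $CN$-Lipschitz in $r$, and the gradient is $CN^2\lambda v_j$-Lipschitz in $\xi$. Since $1/N\le\delta$, the bounds extend from the nets to all $r$ and $\xi$. The sum in (d) vanishes at $\xi=0$, so the gradient bound gives (d). $\square$

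### A.3. Proof of Prop. 3

Let $B'$ be the compression of $B$ to $V^\perp$. The first hypothesis gives $\|B-(\theta I_V\oplus B')\|\le2\eta$. The claims about eigenvalues follow from Weyl's inequality.

Let $x+y$ be a unit eigenvector with eigenvalue $\theta'\in[\theta-2\eta,\theta+2\eta]$. Taking the inner product with $y$ gives

$$\theta'\|y\|^2=\langle y,(B-\theta)x\rangle+\langle y,By\rangle\le\eta\|y\|+(\theta-g)\|y\|^2,$$

so $\|y\|\le2\eta/g$.

Since $\|B_{ju}\|\le\bar A_{ju}$ and $\bar Av=v$, the matrix $B$ is a contraction for $\|\cdot\|_v$. Proposition 1 and Cauchy–Schwarz give $\|B^kf\|_v\le C\|f\|$. Now

$$\theta'^{\,k}y=B^ky+(B^k-\theta'^{\,k})x=B^ky+\sum_{s=0}^{k-1}\theta'^{\,k-1-s}B^s(B-\theta')x .$$

We have $\|x\|_v=\|x\|\le1$, so $\|(B-\theta')x\|_v\le3\eta$. As $g/2\le\theta'\le1$, it follows that $(g/2)^k\|y\|_v\le C\|y\|+3k\eta\le C\eta$. $\square$

### A.4. Proof of Prop. 4

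The determinant of $XSY^T$ is positive, and its least singular value is at least $\lambda_{\min}(S)/4$. It remains to bound $P-I$.

From $H=P^TXSY^T=YSX^TP$ we get $HY^{-T}=P^TXS$ and $HP^TX^{-T}=YS$. Subtract these and put $D=I-P^T$. The result is

$$HD+DS=HE_1+E_2S,\qquad\|E_1\|,\|E_2\|\le C\eta .$$

If $Hx=hx$ and $Sy=sy$ for unit vectors $x,y$, then $(h+s)|x^TDy|\le C\eta(h+s)$. Letting $x$ and $y$ run over orthonormal eigenbases gives $\|D\|\le C\eta$. $\square$

### A.5. Proof of Prop. 5

We again take the true poses to be the identity.

(a) Let $e$ be the edge entering $n$. Every walk to $n$ ends with $e$, and each earlier use of $e$ is immediately undone by its reverse. Hence $Q_n^R(R)=F(R_e^TR)$ and $Q_n^t(t)=F'(T_e^{-1}t)$, where $F$ and $F'$ depend only on the other edges. Condition on those edges, and fix maximizers $R_0$ of $F$ and $t_0$ of $F'$. Then $R_eR_0$ and $R_et_0+t_e$ are maximizers of the scores. Both have densities bounded by a constant, so each lies in a given $\Delta$-ball with probability $O(\Delta^3)$.

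(b) The direct edge gives $\max Q_2^R\ge\alpha$, and $\alpha$ is of order $1/n$. There are at most $n^{l-1}$ walks of length $l$ from $1$ to $2$, and at most $l^2n^{l-2}$ of them repeat a vertex. The latter contribute $O(n^{-2})$ to $Q_2^R$ in total.

For every other walk, $R_p$ is a product of independent rotations, so its density is bounded by a constant. For each fixed $l$, the expected supremum of its kernel over the $\Delta$-ball therefore tends to zero. Dominated convergence in $l$ gives

$$\mathbb E\sup_{\|R-I\|_F\le\Delta}Q_2^R(R)=o(1/n).$$

By Markov's inequality, this supremum is less than $\alpha$ with probability tending to one. $\square$
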